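# Redundant Latent Dimensions in Generative Transport: A Staircase of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative transport represents data near a manifold as the image of a base law under a smooth map. Tian and Shen (2026) obtain the $W_2$ rate $n^{-(\eta+1)/(2\eta+d^*)}$ for $C^{\eta+1}$ transports whose latent dimension $d$ equals the intrinsic dimension $d^*$. We keep their smoothness, density and reach bounds and let $d$ exceed $d^*$. The minimax exponent then follows the staircase $(\eta+1)/(d^*+m\eta)$, where $m$ is $\lfloor(d-d^*)/\eta\rfloor$ clipped to $[2,d^*]$. The lower bound holds for all $d^*\ge3$, with an arbitrarily small loss in the exponent at the jumps. The upper bound holds under an explicit dimension condition, which for integer $\eta$ covers every $d$ once $d^*\ge2(\eta^2+\eta+1)$. In that range the original rate survives, up to logarithms, exactly when $d<d^*+3\eta$. An example shows that some dimension condition is necessary.

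## 1 Introduction

For a smooth positive density on a $d^*$-dimensional support, the minimax Wasserstein rate is well understood (Niles-Weed and Berthet, 2022; Divol, 2022; Tang and Yang, 2023). A second line of work assumes instead that the law is the image of a $d$-dimensional base law under a smooth map (Schreuder et al., 2021; Chae, 2022). Its sharpest general bound is the $W_1$ rate $n^{-(\eta+1)/(2\eta+d)}$, up to logarithms, of Stéphanovitch et al. (2024). That bound charges for every latent coordinate.

Manifold-aligned generative transport (MAGT; Tian and Shen, 2026) makes both kinds of assumption. The generator is $C^{\eta+1}$, its image has positive reach, and the intrinsic density is bounded above and below. The theory takes $d=d^*$, whereas applications choose $d$ on held-out data. The authors remark that redundant coordinates raise the cost of estimation, and that treating them would require an effective-rank or stratified analysis.

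We carry out such an analysis and find that the cost comes in steps. A generator with redundant coordinates can lose rank on a large set while its law keeps a bounded density. Each block of $\eta$ redundant coordinates lets it lose one more rank, which makes the density rough in one more direction. The first two rough directions are free. In high intrinsic dimension, an incomplete block is free as well.

There are three contributions.

1. **Lower bound.** For $d\ge d^*+m\eta$ we construct smooth generators onto a fixed, known torus, with densities bounded above and below, that force the exponent $(\eta+1)/(d^*+m\eta)$. In particular, no estimator attains the MAGT rate when $d\ge d^*+3\eta$.

2. **Upper bound.** We attain this exponent in $W_2$ on an unknown manifold, with no rank condition on the generator and no smoothness assumption on the density.

3. **Limits of the staircase.** We show that the steps need not be flat when $d^*$ is small relative to $\eta$.

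Section 2 explains the steps and defines the estimator. Section 3 states the bounds, Section 4 gives examples, and Section 5 discusses what remains open. The supplement contains the proofs.

## 2 Patch matching with redundant coordinates

Throughout, $k=d^*$, $\beta=\eta+1$ and $L=\log n$. We assume $\eta>1$, $3\le k\le d$ and $D>k$. The base law $\pi$ is uniform on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. We observe $n$ independent draws from $P=h_\#\pi$, where $h:\mathbb T^d\to\mathbb R^D$, and write $P_n$ for their empirical measure.

### 2.1 Roughness via loss of rank

The following calculation motivates the results. Consider $h(x,y)=(x,g(y))$, where $x$ has $k-m$ coordinates and $g$ takes values in $\mathbb R^m$. On a cube of side $r$ where $g$ is flat to order $\beta$, its image has side $r^\beta$. This is compatible with a bounded density only if $r^{d-k+m}\lesssim r^{m\beta}$, that is, if $d\ge k+m\eta$.

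When there are many such cubes, the law can be altered independently on plates with $k-m$ sides of length $r$ and $m$ sides of length $r^\beta$. The alterations are undetectable when $r^{k+m\eta}\asymp1/n$, and they move mass by $r^\beta$. This suggests the exponent

$$\gamma_m:=\frac{\eta+1}{k+m\eta}.$$

Here $\gamma_2$ is the MAGT exponent, and $\gamma_k=1/k$ is the exponent without smoothness. The thresholds $d=k+m\eta$ are those of the Sard–Federer theorem for points of rank $k-m$ (Federer, 1969, §3.4).

### 2.2 Multiscale discrepancy and estimator

Let $\kappa(x-x')$ be the reproducing kernel of the Sobolev space $H^D(\mathbb R^D)$, so that $\hat\kappa(\xi)\propto(1+|\xi|^2)^{-D}$. For finite signed measures $a,a'$ and $0<\sigma\le1$, put

$$\langle a,a'\rangle_\sigma=\sigma^{-k}\iint\kappa\Big(\frac{x-x'}\sigma\Big)a(dx)\,a'(dx'),\qquad f_a(x)=\langle a,\delta_x\rangle_\sigma,$$

$$\operatorname{cost}(a)=\frac{\|a\|_\sigma}{\sqrt n}+\frac{\|f_a\|_\infty}{n}.$$

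A *patch* is the image of $\pi$, restricted to part of a dyadic cube, under a polynomial map. Lemma 2 constructs a data-independent dictionary $\mathcal A_\sigma$ of at most $n^C$ patches and differences of patches.

**Definition 1 (Patch-matching estimator).** Fix a class $\mathcal P$ of generator laws, a weakly dense sequence in $\mathcal P$, a resolution $\varepsilon$ and a large constant $C_0$. Let $\widehat P$ be the first member of the sequence such that

$$|(\widehat P-P_n)f_a|\le C_0L\operatorname{cost}(a)\quad\text{for all dyadic }\sigma\in[\varepsilon,1]\text{ and }a\in\mathcal A_\sigma .$$

If there is none, return the first member.

This is a selector of Dantzig type (Candès and Tao, 2007; Bertin et al., 2011), and its final analysis is the usual slow-rate argument. The new ingredient is the decomposition of every admissible law into patches of small total cost.

## 3 Theory

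### 3.1 Model and minimax risk

**Assumption 1 (Smooth transport).** $P=h_\#\pi$ with $\|h\|_{C^\beta}\le B$.

**Assumption 2 (Regular law).** $P$ has a density in $[1/\Lambda,\Lambda]$ with respect to the volume of a closed connected $k$-dimensional $C^2$ submanifold of $\mathbb R^D$ with reach at least $1/\Lambda$.

Let $\mathcal P_d$ be the class of such laws, and set

$$\mathcal R_n(d)=\inf_{\widehat P}\sup_{P\in\mathcal P_d}\mathbb E\,W_2(\widehat P,P).$$

The classes increase with $d$. For suitable $B$ and $\Lambda$, the class $\mathcal P_k$ contains the truth class of Tian and Shen with uniform toroidal source. When $d=k$, the area formula turns the upper density bound into a lower bound on the Jacobian. For larger $d$ it no longer does.

At integer orders, $C^\beta$ may be read in either the classical or the Hölder–Zygmund sense.

### 3.2 General multiscale transfer

**Proposition 1 (Discrepancy to Wasserstein transfer).** For $P,P'\in\mathcal P_d$, $J\ge0$ and $\sigma_j=2^{-j}$,

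$$W_2(P,P')\le C\Big(\sigma_J+\sum_{j=0}^J\sigma_j\|P-P'\|_{\sigma_j}\Big).$$

The two laws may lie on different manifolds. Divol (2022) and Stéphanovitch et al. (2024) use related comparisons for smooth densities.

### 3.3 The staircase

**Theorem 1 (Upper bound).** Let $m$ be an integer with $2\le m<k$, let $0<\theta\le1$, and suppose $d\le k+(m+1-\theta)\eta$. Put

$$\gamma=\min\Big\{\gamma_m,\frac{\theta}{2+2\theta}\Big\}.$$

The estimator of Definition 1, with $\mathcal P=\mathcal P_d$ and $\varepsilon=n^{-\gamma}$, satisfies

$$\sup_{P\in\mathcal P_d}\mathbb E\,W_2(\widehat P,P)\le C(\log n)^Cn^{-\gamma}.$$

Moreover, $\mathcal R_n(d)\le Cn^{-1/k}$ for every $d$.

**Theorem 2 (Lower bound).** The following hold when $B$ and $\Lambda$ are sufficiently large constants.

1. For every $d\ge k$, $\mathcal R_n(d)\ge cn^{-\gamma_2}$.
2. If $3\le m\le k$ and $d>k+m\eta$, then $\mathcal R_n(d)\ge n^{-\gamma_m-o(1)}$.
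3. If $3\le m\le k$, $d=k+m\eta$ and $\iota>0$, then $\mathcal R_n(d)\ge cn^{-\gamma_m-\iota}$. Here the required size of $B$ and $\Lambda$ depends on $\iota$.

Part 1 and the bound $n^{-1/k}$ are classical and are included for completeness.

**Corollary 1 (Minimax exponent).** Put

$$m=\min\Big\{k,\max\Big\{2,\Big\lfloor\frac{d-k}\eta\Big\rfloor\Big\}\Big\},\qquad\theta=\min\Big\{1,\,m+1-\frac{d-k}\eta\Big\}.$$

Suppose that $m=k$ or that

$$k+m\eta\ge2(\eta+1)(1+1/\theta).\tag{1}$$

For large $B$ and $\Lambda$, we have $\mathcal R_n(d)=n^{-\gamma_m+o(1)}$ unless $d=k+m\eta$ with $m\ge3$. At those jumps, the exponent tends to $\gamma_m$ as $B,\Lambda\to\infty$. If $\eta$ is an integer and $k\ge2(\eta^2+\eta+1)$, the hypothesis holds for every $d\ge k$.

Indeed, (1) says that $\gamma=\gamma_m$. For integer $\eta$ and $m<k$ we have $\theta\ge1/\eta$, so $k+2\eta\ge2(\eta+1)^2$ implies (1). If (1) fails but $\gamma_{m+1}\le1/4$, Theorem 1 applied with $m+1$ and $\theta=1$ still places the exponent in $[\gamma_{m+1},\gamma_m]$.

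**Minimax comparison.** Table 1 lists the closest guarantees. Under (1), our exponent is strictly larger than both $(\eta+1)/(2\eta+d)$ and $1/k$ whenever $k<d<(\eta+1)k$.

*Table 1. Rate exponents for $C^{\eta+1}$ generators.*

| Result | Metric | Exponent | Setting |
|---|---|---|---|
| Chae (2022) | $W_1$ | $(\eta+1)/(2\eta+2+d)$ | Smooth generator |
| Stéphanovitch et al. (2024) | $W_1$ | $(\eta+1)/(2\eta+d)$ | Smooth generator |
| Tian and Shen (2026) | $W_2$ | $(\eta+1)/(2\eta+k)$ | Regular embedding, $d=k$, $\eta>2$ |
| Corollary 1 | $W_2$ | $(\eta+1)/(m\eta+k)$ | Regular law, $d\ge k$, condition (1) |

**Proof strategy.** For the upper bound, we stratify the latent space by the size of the Jacobian minors of order $k-m$. Yomdin's quantitative Sard theorem and the density bound show that strata with small minors have little mass, so they may be approximated coarsely. On the other strata, patches are spread out and have small cost. Adding costs avoids any need to understand how patches overlap.

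For the lower bound, we use nested cubes, as in the counterexamples to Sard's theorem of Whitney (1935) and Kaufman (1979). The additional task is to keep the density bounded while almost all the mass, in the sense of exponents, remains on the finest cubes.

## 4 Examples

Take $\eta=3$ and $k=30$. Corollary 1 applies for every $d$ and gives Table 2.

*Table 2. Minimax exponents, with the jumps interpreted as in Corollary 1.*

| $d$ | 30–38 | 39–41 | 42–44 | $\cdots$ | 117–119 | $\ge120$ |
|---|---|---|---|---|---|---|
| Exponent | $4/36$ | $4/39$ | $4/42$ | $\cdots$ | $4/117$ | $4/120$ |

In low intrinsic dimension, the rate can deteriorate before the first jump.

**Proposition 2 (A dimension condition is necessary).** Let $k=3$, let $\eta$ be a sufficiently large integer, and let $d=k+3\eta-1$. For large $B$ and $\Lambda$, $\mathcal R_n(d)\ge cn^{-0.45}$.

Here the staircase would give $\gamma_2=(\eta+1)/(2\eta+3)$, which exceeds $0.45$.

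## 5 Discussion

Under (1), the MAGT rate extends up to logarithms to every $d<d^*+3\eta$. It never extends to $d\ge d^*+3\eta$. These statements concern the class of laws that a $d$-dimensional generator can represent. They do not say that fitting a large generator must hurt when the truth has a $d^*$-dimensional one.

We have not determined the exponent when (1) fails, or its exact value at a jump for fixed $B$ and $\Lambda$. Our estimator uses $O(\log n)$ scales and the class parameters, and we give no efficient algorithm for it. Whether single-level score matching attains the staircase is open.

## Supplementary Materials

## A Proofs for Sections 3 and 4

**Conventions.** Constants in $\lesssim$ may depend on the fixed model parameters. They do not depend on $n$, on the scales, or on $P\in\mathcal P_d$. We take $n$ large and write $\pi_S$ for the unnormalized restriction of $\pi$ to $S$.

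By Assumption 1, on each dyadic cube $Q$ of side $R$ there is a polynomial map $p_Q$ of degree at most $\beta$ with

$$|h-p_Q|+R|Dh-Dp_Q|\lesssim R^\beta\quad\text{on }Q.\tag{2}$$

**Geometric facts.** Let $\mathcal M=\operatorname{supp}P$. The reach bound covers $\mathcal M$ by boundedly many uniformly Lipschitz graphs over balls of fixed radius (Federer, 1959). Consequently,

$$P(B(y,s))\lesssim s^k\ \ (y\in\mathbb R^D,\ s>0),\qquad P(B(x,s))\gtrsim s^k\ \ (x\in\mathcal M,\ s\le1),\tag{3}$$

$$\iint_{|x-y|\le s}|\varphi(x)-\varphi(y)|^2\,dP\,dP\lesssim s^{k+2}\int|\nabla\varphi|^2dP\qquad(s>0,\ \varphi\in C^1(\mathcal M)).\tag{4}$$

For small $s$, (4) is the Poincaré inequality in charts. For larger $s$, it follows by chaining overlapping charts.

**Kernel facts.** Integration by parts in the Fourier integral gives $|\partial^\alpha\kappa(x)|\lesssim(1+|x|)^{-D-1}$ for $|\alpha|\le2$. The reproducing property gives

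$$\Big|\int f\,da\Big|\le\sigma^{k/2}\|a\|_\sigma\|f(\sigma\cdot)\|_{H^D},\qquad\|f_a(\sigma\cdot)\|_{H^D}=\sigma^{-k/2}\|a\|_\sigma.\tag{5}$$

Apply the Sobolev embedding on each cube of a grid of side $\sigma$, and use (3). This yields

$$\int f_a^2\,dP\lesssim\sigma^k\|f_a(\sigma\cdot)\|_{H^D}^2=\|a\|_\sigma^2.\tag{6}$$

**Proof roadmap.** Appendix A.1 proves the transfer bound. Appendices A.2–A.4 prove Theorem 1. Appendix A.5 constructs the maps used for the lower bounds in Appendices A.6 and A.7.

### A.1 Proof of Proposition 1

Put $\delta_j=\|P-P'\|_{\sigma_j}$ and $\rho(x)=\operatorname{dist}(x,\mathcal M)$. Fix a smooth $\psi\ge0$ that equals one on $B(0,3)$ and vanishes outside $B(0,4)$.

**Off-manifold mass.** Let $x_1,\dots,x_N$ be a maximal $\sigma_j$-separated subset of $\operatorname{supp}P'\cap\{\rho\ge5\sigma_j\}$, and put $f=\sum_i\psi((\cdot-x_i)/\sigma_j)$. Then $Pf=0$ and $P'f\gtrsim N\sigma_j^k$. Bounded overlap gives $\|f(\sigma_j\cdot)\|_{H^D}\lesssim\sqrt N$. By (5), $N\sigma_j^k\lesssim\delta_j^2$, and hence $P'\{\rho\ge5\sigma_j\}\lesssim\delta_j^2$. Since $\rho$ is bounded on $\operatorname{supp}P'$,

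$$\int\rho^2dP'\lesssim\sigma_J^2+\sum_j\sigma_j^2\delta_j^2.\tag{7}$$

**Extension of test functions.** Choose smooth cutoffs $0\le\chi_j\le1$, equal to one on $\{\rho\le\sigma_j\}$ and supported in $\{\rho<2\sigma_j\}$, with $|\partial^\alpha\chi_j|\lesssim\sigma_j^{-|\alpha|}$. For $\varphi\in C^1(\mathcal M)$, set $\varphi_{-1}=P\varphi$ and

$$\varphi_j(x)=\frac{\int\psi((x-y)/\sigma_j)\varphi(y)\,dP(y)}{\int\psi((x-y)/\sigma_j)\,dP(y)},\qquad E\varphi=\varphi_{-1}+\sum_{j=0}^J\chi_j(\varphi_j-\varphi_{j-1}).$$

The denominator is $\gtrsim\sigma_j^k$ on $\{\rho\le2\sigma_j\}$.

Since $\chi_{j+1}\le\chi_j$, the value $E\varphi(x)$ is a convex combination of the $\varphi_j(x)$. For $j<J$, the weight of $\varphi_j(x)$ vanishes unless $\rho(x)>\sigma_{j+1}$. Thus $E$ is a Markov kernel that moves $x$ by at most $C(\rho(x)+\sigma_J)$. The law $P''$ defined by $P''\varphi=P'(E\varphi)$ has a bounded density with respect to $P$. Moreover, $W_2^2(P',P'')$ is at most a constant times the right side of (7).

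**On-manifold transport.** Suppose $\int|\nabla\varphi|^2dP\le1$. The difference $\varphi_j-\varphi_{j-1}$ averages $\varphi(y)-\varphi(y')$ against the product of the two averaging kernels. Hence, for $x\in\operatorname{supp}\chi_j$ and $|\alpha|\le D$,

$$\sigma_j^{2|\alpha|}|\partial^\alpha(\varphi_j-\varphi_{j-1})(x)|^2\lesssim\sigma_j^{-2k}\iint_{B(x,C\sigma_j)^2}|\varphi(y)-\varphi(y')|^2\,dP\,dP.$$

Integrating in $x$ and using (4), we find that $f=\chi_j(\varphi_j-\varphi_{j-1})$ satisfies $\|f(\sigma_j\cdot)\|_{H^D}^2\lesssim\sigma_j^{2-k}$. By (5), $|(P'-P)f|\lesssim\sigma_j\delta_j$.

On $\mathcal M$ we have $E\varphi=\varphi_J$, and (3)–(4) give $|P(\varphi_J-\varphi)|\lesssim\sigma_J$. Therefore

$$|(P''-P)\varphi|\lesssim\sigma_J+\sum_j\sigma_j\delta_j.$$

Peyre (2018) shows that $W_2(P,P'')\le2\sup\{(P''-P)\varphi:\int|\nabla\varphi|^2dP\le1\}$. The triangle inequality completes the proof. ∎

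### A.2 Mass of the nearly singular set

In Appendices A.2 and A.3, $m$, $\theta$ and $\gamma$ are as in Theorem 1, and $\nu=k-m$. Write $\Delta_j(A)$ for the largest absolute value of a $j\times j$ minor of a matrix $A$, with $\Delta_0=1$.

We use the following theorem of Yomdin (1983); see also Yomdin and Comte (2004). Let $p:[0,1]^d\to\mathbb R^D$ be a polynomial map. Consider the set where, for every $i$, the $i$th largest singular value of $Dp$ is at most $b_i$. For every $s>0$, the image of this set is covered by

$$C\sum_{i=0}^{\min(d,D)}b_1\cdots b_i\,s^{-i}\tag{8}$$

balls of radius $s$. The constant depends only on $d$, $D$ and the degree.

**Lemma 1 (Small minors have small mass).** For $h_\#\pi\in\mathcal P_d$ with $\|h\|_{C^\beta}\le B$, and $0<x\le1$,

$$\pi\{\Delta_\nu(Dh)\le x\}\lesssim x^\theta\log^\nu(2/x).$$

*Proof.* At a point of this set, let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $Dh$. They are bounded, and $\lambda_1\cdots\lambda_\nu\lesssim x$. For $i\le\nu$, round $\max(\lambda_i,x)$ up to a power of two, $b_i$. Then $b_\nu\ge x$ and $b_1\cdots b_\nu\lesssim x$.

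There are $O(\log^\nu(2/x))$ possible vectors $b$. Fix one, and let $S$ be the corresponding set of points. Choose a dyadic $R\le1$ with $R^\eta\asymp b_\nu$.

For a cube $Q$ of side $R$, rescale the domain of $p_Q$ to the unit cube. By (2), its singular values at points of $S\cap Q$ are $\lesssim Rb_i$ for $i\le\nu$, and $\lesssim R^\beta$ for $i>\nu$. Apply (8) with $s=R^\beta$. Together with (2), it covers $h(S\cap Q)$ by $O(xR^{-\eta\nu})$ balls of radius $CR^\beta$. By (3),

$$\pi(S)\le P(h(S))\lesssim R^{-d}\,xR^{-\eta\nu}R^{\beta k}=xR^{k+m\eta-d}\lesssim x\,b_\nu^{\theta-1}\le x^\theta.$$

Summing over $b$ proves the lemma. ∎

### A.3 Decomposition into patches

**Lemma 2 (Patch decomposition).** Let $\varepsilon=n^{-\gamma}\le\sigma\le1$ and $\delta=\varepsilon/\sigma$. There is a set $\mathcal A_\sigma$ of at most $n^C$ signed measures such that every $P\in\mathcal P_d$ admits finitely many $a_i\in\mathcal A_\sigma$ with

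$$\Big\|P-\sum_ia_i\Big\|_\sigma\lesssim L^C\delta,\qquad\sum_i\operatorname{cost}(a_i)\lesssim L^C\delta^2.$$

*Proof.* **Bounds for one patch.** For measurable $S$, put

$$A(S)=\sigma^{-k}\sup_y\pi\{u\in S:|h(u)-y|\le\sigma\}.$$

By (3), $A(S)\lesssim1$. Suppose $h'$ and $h''$ are within $Cw\sigma$ of $h$ on $S$, where $w\le1$, and let $a=h'_\#\pi_S-h''_\#\pi_S$. The decay of the derivatives of $\kappa$ gives

$$|f_a(y)|+\sigma|\nabla f_a(y)|\lesssim w\sigma^{-k}\int_S\Big(1+\frac{|y-h(u)|}\sigma\Big)^{-D-1}du\lesssim wA(S).$$

Since $\|a\|_\sigma^2=\int_S(f_a\circ h'-f_a\circ h'')\,d\pi$, we obtain

$$\|f_a\|_\infty\lesssim wA(S),\qquad\|a\|_\sigma^2\lesssim w^2A(S)\pi(S).\tag{9}$$

The same bounds hold for $a=h'_\#\pi_S$ when $w\asymp1$.

**Strata.** For dyadic $R$ with $R^\beta\ge2^{-\beta}\varepsilon$, let $h_R$ equal $p_Q$ on each dyadic cube $Q$ of side $R$. In coordinates scaled to $Q$, the coefficients of $p_Q$ are bounded. We round them to multiples of $\varepsilon$, which preserves (2).

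Let $\bar R$ be the largest dyadic number with $\bar R^\beta\le\sigma$. Put $\tau=\sigma/\bar R$ and

$$V(u)=\min\Big\{1,\max_{0\le j\le\nu}\tau^{\nu-j}\Delta_j(Dh_{\bar R}(u))\Big\}.$$

Since $|Dh-Dh_{\bar R}|\lesssim\tau$, multilinearity of the determinant gives $\Delta_\nu(Dh)\lesssim V$.

For each of the $O(L)$ dyadic numbers $x\in(\delta^{2/\theta},1]$, let $S_x=\{x/2<V\le x\}$. Let $S_0$ be the remaining set, on which $V\le\delta^{2/\theta}$. Lemma 1 gives

$$\pi(S_x)\lesssim L^\nu x^\theta,\qquad\pi(S_0)\lesssim L^\nu\delta^2.\tag{10}$$

**Approximation.** Let $R_x$ be the largest dyadic number with $R_x^\beta\le\varepsilon x^{-\theta/2}$. Since $x^\theta>\delta^2$, we have $R_x\le\bar R$. Put $\widetilde P=\sum_x(h_{R_x})_\#\pi_{S_x}$, omitting $S_0$. By (9) and (10),

$$\|P-\widetilde P\|_\sigma\lesssim\pi(S_0)^{1/2}+\sum_x\frac{R_x^\beta}\sigma\pi(S_x)^{1/2}\lesssim L^C\delta.$$

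Now telescope from $\bar R$ down to $R_x$, and split each term over dyadic cubes. This writes $\widetilde P$ as the sum of the following atoms, where $Q$ has side $R$:

$$(h_{\bar R})_\#\pi_{S_x\cap Q}\quad(R=\bar R),\qquad(h_R)_\#\pi_{S_x\cap Q}-(h_{2R})_\#\pi_{S_x\cap Q}\quad(R_x\le R<\bar R).$$

An atom is determined by $x$, by $Q$, and by at most three rounded polynomials. The set $\mathcal A_\sigma$ of all atoms arising from $\mathcal P_d$ therefore has at most $n^C$ elements. Each atom satisfies (9) with $w=R^\beta/\sigma$.

**Spread of a patch.** For $Q$ of side $R\le\bar R$, we claim that

$$A(S_x\cap Q)\lesssim R^{d-\nu}\sigma^{-m}/x.\tag{11}$$

On $Q$, the map $h$ is within $C\sigma$ of the single polynomial $p=h_{\bar R}$. Cover $S_x\cap Q$ by boundedly many sets, on each of which one fixed $j\times j$ minor of $Dp$ exceeds $x\tau^{j-\nu}/2$ in absolute value.

Fix one such set, and freeze the $d-j$ variables not involved in the minor. The corresponding $j$ components of $p$ define a polynomial map $\mathbb R^j\to\mathbb R^j$. By Bézout's theorem, each value has at most $\beta^j$ nondegenerate preimages. The area formula then bounds the measure of the part of the set where $|p-y|\le C\sigma$ by

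$$CR^{d-j}\sigma^j\tau^{\nu-j}/x.$$

This also holds for $j=0$, because then $\tau^\nu>x/2$. Since $\tau\le\sigma/R$, the bound is at most $CR^{d-\nu}\sigma^\nu/x$. This proves (11).

**Total cost.** Fix $x$ and $R\in[R_x,\bar R]$. Put $w=R^\beta/\sigma$, $\mu=x^\theta$ and $T=(nR^\nu\sigma^mx)^{-1}$. By (9)–(11) and Cauchy–Schwarz over the $R^{-d}$ cubes, the corresponding atoms have total cost at most

$$CL^C\big(w\sqrt{\mu T}+wT\big).\tag{12}$$

We have $\nu/\beta+m=1/\gamma_m\le1/\gamma$, $\sigma\le1$ and $1/n=\varepsilon^{1/\gamma}$. Hence

$$T\le\delta^{1/\gamma}w^{-\nu/\beta}\mu^{-1/\theta}.$$

Write $\delta=zw\sqrt\mu$. Then $w\le1$ and $\mu\le1$, and $z\lesssim1$ because $R\ge R_x$. The number $1/\gamma$ is at least each of $4$, $2+\nu/\beta$ and $2+2/\theta$. Therefore

$$\delta^{1/\gamma}\lesssim z^4w^{2+\nu/\beta}\mu^{1+1/\theta},\qquad\text{so}\qquad T\lesssim z^4w^2\mu=z^2\delta^2.$$

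It follows that $w\sqrt{\mu T}\lesssim\delta^2$ and $wT\lesssim\delta^2$. Summing (12) over the $O(L^2)$ pairs $(x,R)$ completes the proof. ∎

### A.4 Proof of Theorem 1

By (6), Bernstein's inequality and a union bound, with probability at least $1-1/n$,

$$|(P_n-P)f_a|\le\tfrac12C_0L\operatorname{cost}(a)$$

for all dyadic $\sigma\in[\varepsilon,1]$ and $a\in\mathcal A_\sigma$. The finitely many functions $f_a$ are bounded and continuous. On this event, some member of the dense sequence is therefore feasible, and

$$|\langle\widehat P-P,a\rangle_\sigma|\le2C_0L\operatorname{cost}(a).$$

Write $\|\widehat P-P\|_\sigma^2=\langle\widehat P-P,\widehat P\rangle_\sigma-\langle\widehat P-P,P\rangle_\sigma$. Apply Lemma 2 to the second argument of each inner product to get

$$\|\widehat P-P\|_\sigma^2\lesssim L^C\delta^2+L^C\delta\,\|\widehat P-P\|_\sigma.$$

Thus $\sigma\|\widehat P-P\|_\sigma\lesssim L^C\varepsilon$ at every scale. Proposition 1 with $\sigma_J\asymp\varepsilon$ gives $W_2(\widehat P,P)\lesssim L^C\varepsilon$. The exceptional event contributes $O(1/n)$, because the supports are uniformly bounded.

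For the last assertion, take $\sigma_J\asymp n^{-1/k}$. Let $\widehat P$ be the first member of the dense sequence that minimizes $\sum_{j\le J}\sigma_j\|\widehat P-P_n\|_{\sigma_j}$ to within $\sigma_J$. Since $\mathbb E\|P_n-P\|_\sigma^2\le\kappa(0)\sigma^{-k}/n$ and $k\ge3$, Proposition 1 gives risk $O(n^{-1/k})$. ∎

### A.5 Nested cubes with controlled density

Fix integers $m\ge2$ and $q\ge m+2$, and gap parameters $t_j\in(0,1/2]$. We build nested *cubes* in $\mathbb T^q$ with half-sides $a_j$, and nested *boxes* in $\mathbb T^m$ with half-sides $s_j$. Put

$$a_j=(1-t_j)2^{-m}a_{j-1},\qquad s_j=(1-t_j)^\beta2^{-\max(q,m\beta)}s_{j-1},\qquad\ell_j=2^{-q-2}t_{j+1}s_j,$$

with $s_0=1/4$ and $a_0=\ell_0$. The initial cube and box are centered at zero and are paired.

Divide each level-$j$ cube, and its paired box, into $2^{mq}$ congruent cubical cells. Pair these cells by a fixed bijection. The children are the closed concentric cubes and boxes with half-sides $a_{j+1}$ and $s_{j+1}$.

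The center of a box is a vertex of its cells, so its sup-norm distance from the children is at least $4\ell_j$. Let $O_j$ be the union of the open level-$j$ boxes minus the union of the level-$(j+2)$ boxes. Every point belongs to at most two of the sets $O_j$.

A prime denotes the first $m$ coordinates of a vector. Put $g_0(y)=y'$.

**Lemma 3 (Nested transport).** There are constants $K_j$, depending only on $t_{j+1},t_{j+2},m,q,\beta$, and smooth maps $g_J:\mathbb T^q\to\mathbb T^m$ with the following properties.

1. On a level-$J$ cube with center $c$, paired with a box with center $z$, we have $g_J(y)=z+\ell_J(y-c)'/a_J$.
2. $\|g_J-g_0\|_{C^\beta}\lesssim\max_{j<J}K_js_ja_j^{-\beta}$.
3. The image of the uniform law under $g_J$ has a density between $1/2$ and $1+\sum_{j\le J}K_ja_j^qs_j^{-m}\mathbf 1_{O_j}$.

*Proof.* **Induction step.** Property 1 holds for $g_0$. Given $g_j$, take one cell of a level-$j$ cube, with local coordinates $\xi\in(-1,1)^q$. On this cell, $g_j$ has the form $z_1+\lambda_1\xi'$. On its child, we require a map of the form $z_0+\lambda_0\xi'$, where $z_0$ is the center of the child box and $\lambda_0=\ell_{j+1}/(1-t_{j+1})\le2\ell_{j+1}$.

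Both sets $z_i+\lambda_i[-1,1]^m$ lie in the open level-$j$ box minus its grandchildren. That set is open, and it is connected because $m\ge2$. By shrinking, translating and expanding, choose smooth functions $z(\cdot)$ and $\lambda(\cdot)>0$ on $\mathbb R$ such that $z(v)+\lambda(v)[-1,1]^m$ always lies in it. Take them equal to $(z_0,\lambda_0)$ for $v\le1/4$ and to $(z_1,\lambda_1)$ for $v\ge3/4$. Put

$$\Gamma(\xi)=\sum_{i=1}^q\frac{\xi_i^2}{1-\xi_i^2}-\Gamma_0,\qquad g_{j+1}=z(\Gamma(\xi))+\lambda(\Gamma(\xi))\,\xi',$$

where $\Gamma_0$ is the maximum of the sum on the child. This map has the required form on the child and equals $g_j$ near the boundary of the cell. Do this in every cell, and leave $g_j$ unchanged elsewhere.

**Smoothness.** After the level-$j$ cube and box are rescaled to unit size, the construction depends only on $t_{j+1}$ and $t_{j+2}$. Hence

$$\|D^i(g_{j+1}-g_j)\|_\infty\le K_js_ja_j^{-i},\qquad i\le\lceil\beta\rceil.$$

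For $i<\beta$, the sum of these bounds over $j$ is at most $C\max_jK_js_ja_j^{-\beta}$.

Now take $i=\lceil\beta\rceil-1\ge2$. The $i$th derivatives of the increments are supported in the shells $\{0<\Gamma<1\}$, which are disjoint across all cells and levels. By interpolation, each has $(\beta-i)$-Hölder seminorm $\lesssim K_js_ja_j^{-\beta}$. A sum of functions with disjoint supports has Hölder seminorm at most twice the largest individual seminorm. This proves Property 2.

**Density.** Off its shell, the modified map on a cell is affine of full rank on each of two pieces. On the shell, the pair $(\xi',\Gamma)$ has a bounded joint density. To see this, substitute $\zeta_i=\xi_i/(1-\xi_i^2)^{1/2}$ for $i>m$. The function $|\zeta|^2$ has a bounded density on bounded subsets of $\mathbb R^{q-m}$, because $q-m\ge2$. Since $\lambda$ is bounded below, $z(\Gamma)+\lambda(\Gamma)\xi'$ also has a bounded density.

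By scaling, a level-$j$ cube minus its children contributes a density at most $K_ja_j^qs_j^{-m}$, after enlarging $K_j$. This contribution is carried by the part of $O_j$ in the paired box. The same holds for the final cubes, on which $g_J$ is affine. The complement of the initial cube contributes a density between $1/2$ and $1$. This proves Property 3. ∎

### A.6 Minimax lower bound

We construct laws on $\mathbb T^k$ and compose their generators with one fixed smooth embedding $\mathbb T^k\to\mathbb R^D$. This changes distances, densities and the bound on the $C^\beta$ norm only by constants. Since $W_2\ge W_1$, it suffices to work with $W_1$.

We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). Let the laws $P_\omega$ be indexed by $\omega\in\{0,1\}^N$. Suppose that $W_1(P_\omega,P_{\omega'})$ is at least $s$ times the Hamming distance, and that the $n$-fold products of neighboring laws have total variation distance at most $1/2$. Then the minimax risk is at least $sN/8$.

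In each dimension, fix a nonzero smooth bump $b\ge0$ supported in the cube of half-side $1/2$. Let $e$ be a coordinate vector. Fix a smooth function $F$, compactly supported in $(-1,1)^k$, with $F(\zeta)=\zeta\cdot e$ on $[-3/4,3/4]^k$. Below, $c_0$ is a small constant.

**Proof of Theorem 2, part 1.** Pack $\mathbb T^k$ with $N\asymp r^{-k}$ cubes of half-side $r$ and centers $x_i$. Compose the projection $\mathbb T^d\to\mathbb T^k$ with

$$x\mapsto x+c_0r^\beta\sum_i\omega_i\,b((x-x_i)/r)\,e.$$

These generators are bounded in $C^\beta$, and their densities are $1+O(r^\eta)$. Neighboring laws have squared Hellinger distance $O(r^{2\eta+k})$. Testing with signed sums of the functions $rF((x-x_i)/r)$ gives $s\asymp r^{\beta+k}$. Taking $r=cn^{-1/(2\eta+k)}$ proves the claim.

**Proof of parts 2 and 3.** Put $\nu=k-m$ and $q=d-\nu$, so that $q\ge m\beta>m+2$. With $\Pi_j=\prod_{i\le j}(1-t_i)$, we have

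$$s_ja_j^{-\beta}\asymp2^{-(q-m\beta)j},\qquad a_j^qs_j^{-m}\asymp\Pi_j^{\,q-m\beta}.\tag{13}$$

*Choice of gaps.* In part 3, $q=m\beta$. We take $t_j=t$ constant, so $K_j$ is constant.

In part 2, $q>m\beta$. We let $t_j$ decrease through $1/2,1/3,\dots$ so slowly that $K_j$ times each quantity in (13) stays bounded. This is possible because both quantities tend to zero while $t_j$ is held fixed, and $K_j$ depends only on the next two gaps. Then $\Pi_Jt_{J+1}=2^{-o(J)}$.

In both cases, Lemma 3 shows that $G(x,y)=(x,g_J(y))$, defined on $\mathbb T^\nu\times\mathbb T^q$, is bounded in $C^\beta$ uniformly in $J$. Its density is uniformly bounded above and below, since each point lies in at most two of the sets $O_j$.

*Hypercube.* Put $\ell=\ell_J$ and $r=\ell^{1/\beta}$, so that $\ell\le r\lesssim a_J$. Pack $\mathbb T^\nu$ with $\asymp r^{-\nu}$ cubes of half-side $r$; if $\nu=0$, omit this factor. Their products with the level-$J$ cubes form $N$ source cells, each of mass $v\asymp r^\nu a_J^q$. Their total mass is $Nv\asymp\Pi_J^q$.

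The map $G$ sends these cells affinely onto disjoint plates, with $\nu$ half-sides $r$ and $m$ half-sides $\ell$. Let $e$ be the first thin direction. On cell $i$, in local coordinates $\xi\in[-1,1]^d$, put

$$G_\omega=G+c_0\ell\,\omega_i\,b(\xi)\,e.$$

These maps are uniformly bounded in $C^\beta$. On each cell, $G_\omega$ is $G$ composed with a diffeomorphism of that cell whose Jacobian lies in $[1/2,2]$. The densities therefore change by a factor of at most two, and all the laws belong to $\mathcal P_d$ for large $B$ and $\Lambda$.

*Separation.* Neighboring generators differ on a set of mass at most $v$. Choose the least $J$ with $nv\le1/2$, which gives the total variation condition.

On plate $i$, with local coordinates $\zeta$, let $f_i=\ell F(\zeta)$. These functions have disjoint supports and bounded Lipschitz constants. Only the bit $\omega_i$ affects $P_\omega f_i$, and changing it changes this integral by a fixed multiple of $\ell v$. Thus $s\asymp\ell v$, and

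$$\mathcal R_n(d)\gtrsim\ell\,\Pi_J^q.$$

Up to constants and bounded powers of $\Pi_Jt_{J+1}$, this lower bound equals $2^{-qJ}$, and

$$1/n\asymp v\asymp2^{-qJ(\nu/\beta+m)}=2^{-qJ/\gamma_m}.$$

In part 2 the neglected factors are $n^{o(1)}$. In part 3 they are $n^{O(t)}$, and we choose $t$ small in terms of $\iota$. ∎

### A.7 Proof of Proposition 2

Apply Lemma 3 with $m=3$, $q=3\beta-4=d-3$ and a constant gap $t$. Now $s_j\asymp a_j^\beta$, so $g_J$ is uniformly bounded in $C^\beta$. Its density is at least $1/2$ and at most

$$1+C\sum_{j\le J}(1-t)^{qj}\rho_j,$$

where $\rho_j$ is the uniform probability density on the union of the level-$j$ boxes. This upper bound grows with $J$. We use the remaining three latent coordinates to correct it.

**A bounded density.** The density $\rho_j$ is a product of three identical approximations to a self-similar Cantor measure. Uniformly in $j$, each factor gives an interval $I$ mass at most $C|I|^\alpha$, where

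$$\alpha=\frac{q\log2}{\beta\log(8/(1-t))}\longrightarrow1-\frac4{3\beta}\qquad(t\to0).$$

Put $p=\lceil3\beta/4\rceil-1$, and take $t$ so small that $\alpha>1-1/p$. Let $w$ be the sine wave of period one, and define

$$G(y,z)=g_J(y)+\big(w(z_1)^p,w(z_2)^p,w(z_3)^p\big),\qquad z\in\mathbb T^3.$$

The density of $w(z_i)^p$ has finitely many singularities, each of order at most $|x-x_0|^{1/p-1}$. Since $\alpha>1-1/p$, summation over dyadic intervals bounds its convolution with a factor of $\rho_j$, uniformly in $j$. Thus the density of $G$ is uniformly bounded above and below.

**Hypercube.** Put $\ell=\ell_J\asymp a_J^\beta$ and $r=c\ell^{1/p}$, with $c$ so small that $|w|^p\le\ell/8$ on $[-r,r]$. Since $p<\beta$, we have $r\lesssim a_J$ and $r^\beta\le\ell$. Take as source cells the products of the level-$J$ cubes with $[-r,r]^3$. On cell $i$, add $c_0r^\beta\omega_ib(\xi)e$ to $G$.

The $C^\beta$ norms stay bounded. For each fixed $z$, the perturbation composes $g_J$ with a diffeomorphism whose Jacobian lies in $[1/2,2]$, so the density bounds persist. Before and after perturbation, every altered point maps into the region where its own test function $f_i=\ell F$ is linear.

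Each cell has mass $v\asymp\ell^{q/\beta+3/p}$, and the separation is $s\asymp r^\beta v$. Choose the least $J$ with $nv\le1/2$. Assouad's lemma gives

$$\mathcal R_n(d)\gtrsim r^{\beta+3}(1-t)^{qJ}\asymp n^{-\gamma'},\qquad\gamma'=\frac{(\beta+3)/p+O(t)}{q/\beta+3/p}.$$

As $\beta\to\infty$ and $t\to0$, we have $\gamma'\to4/9<0.45$. ∎

## References

Bertin, K., Le Pennec, E. and Rivoirard, V. (2011). Adaptive Dantzig density estimation. *Ann. Inst. Henri Poincaré Probab. Stat.* 47.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Chae, M. (2022). Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890.

Divol, V. (2022). Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields* 183.

Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.

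Federer, H. (1969). *Geometric Measure Theory*. Springer.

Kaufman, R. (1979). A singular map of a cube onto a square. *J. Differential Geom.* 14.

Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24.

Schreuder, N., Brunel, V.-E. and Dalalyan, A. (2021). Statistical guarantees for generative models without domination. *Algorithmic Learning Theory*. arXiv:2010.09237.

Stéphanovitch, A., Aamari, E. and Levrard, C. (2024). Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.* 52. arXiv:2311.18613.

Tang, R. and Yang, Y. (2023). Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.* 51.

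Tian, X. and Shen, X. (2026). Manifold-aligned generative transport. arXiv:2602.19600.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer.
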